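\documentclass[onecolumn,draftclsnofoot,11pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\par\noindent\textbf{\emph{Proof.}} }{\hfill$\Box$\par\medskip}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bTheta}{\bar{\Theta}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\avg}[1]{\langle #1\rangle}

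\begin{document}

\title{Reading the Codebook from Both Ends: A Short Proof of the Posterior-Channel Wyner--Ziv Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the inner bound of Sohail, Atif, and Pradhan for lossy quantum-classical source coding with quantum side information (QC-QSI) under a posterior-channel error criterion. The bound concerns a finite-dimensional memoryless source and a finite reconstruction alphabet. It states that the rate $I(X;R|B)$ is achievable whenever the posterior channel, averaged over the distribution of $X$, equals the joint state of the reference $R$ and the side information $B$. We obtain both the encoder and the decoder from one elementary lemma on sequential measurements. The encoder tests the codewords in increasing order and the decoder in decreasing order. The expected amplitude of each outcome then factorizes, and the error is bounded by summing a geometric series. The proof uses no covering lemma, operator concentration inequality, Uhlmann theorem, or quantum union bound. The same authors' inner bound for finite classical sources with classical side information (C-CSI) follows as a corollary.
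\end{abstract}

\section{Introduction}
\label{sec:intro}

A receiver who holds data correlated with a source needs a shorter description of that source. Wyner and Ziv \cite{wz} quantified this saving when the loss is measured by an average of symbol-wise distortions. The posterior-channel formulation of lossy source coding \cite{asp} measures the loss differently. A single-letter channel from the reconstruction back to the source is prescribed, and the entire source block must look as if it had been generated from the reconstruction through that channel.

Sohail, Atif, and Pradhan \cite{sap} brought side information into this formulation. Their main theorem \cite[Theorem 5]{sap} is the inner bound $I(X;R|B)$ for a quantum source that is measured by the sender and reconstructed as a classical sequence. Their encoder is taken from Winter's measurement compression protocol \cite{winter04}, which rests on the operator Chernoff bound \cite{aw}. Their decoder is analyzed with Sen's non-commutative union bound \cite{sen}, and gentle measurement estimates join the two parts. A classical counterpart \cite[Theorem 9]{sap} is proved separately.

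The same rate had appeared in the closely related task of measurement compression with quantum side information and shared randomness, solved by Wilde, Hayden, Buscemi, and Hsieh \cite{whbh}. Anshu, Jain, and Warsi \cite{ajw} reproved that result by combining convex splitting, Uhlmann's theorem, and position-based decoding. Atif, Pradhan, and Winter \cite{apw} reduced fully quantum posterior-channel coding, without side information, to soft covering. Streamlined treatments of the separate ingredients are available, both for covering \cite{chenggao,wilde26} and for packing \cite{winter99,farkas,cheng}. A proof assembled from these ingredients still has four parts. One shows that the average of the codeword states is close to the source state, converts this closeness into a measurement, proves a channel coding theorem for the bins, and combines the errors.

In this paper, these four parts are replaced by one lemma and one expectation. The sender tries the codewords one at a time with weak tests and stops at the first acceptance. The receiver does the same within the announced bin, with strong tests. Both procedures are valid measurements for \emph{every} codebook, so nothing has to concentrate. After a fixed correction, each rejection multiplies the expected amplitude by a scalar (Lemma \ref{lem:scan}). Because the two parties read the codebook in opposite directions, the codewords that they reject before reaching a given index are independent. The expected amplitude for both to stop at that index is therefore a product, and the squares of these expectations sum to nearly one. This proves the QC-QSI inner bound under the original hypotheses (Theorem \ref{thm:qc}). Applying it to a diagonal state gives the C-CSI inner bound with no further coding argument (Theorem \ref{thm:cc}). We do not address converses, or the connection with rate-distortion theory in \cite[Theorem 12]{sap}.

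Several of the ideas have earlier sources. The sequential decoder is a variant of that of Giovannetti, Lloyd, and Maccone \cite{glm}. The device of averaging an amplitude over the codebook before squaring it is also theirs \cite[Eq. (38)]{glm}. The encoder is a quantum form of rejection sampling, a standard tool in classical channel simulation \cite{hjmr}. Classically, a single lemma that replaces both covering and packing was given by Li and Anantharam \cite{la}. What we add, and have not found elsewhere, is the use of amplitude averaging at the \emph{encoder}, the correction that makes the mean rejection operator a scalar, and the opposite reading orders. Beyond linear algebra, the proof needs only the Cauchy--Schwarz inequality and the weak law of large numbers.

\section{Main Results}
\label{sec:main}

\textbf{Notations.} All Hilbert spaces are finite-dimensional, all alphabets are finite, and logarithms are to base two. We write $[N]:=\{1,\dots,N\}$, and $S$ for the von Neumann entropy. The trace, Hilbert--Schmidt, and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|$. For Hermitian $T$, the symbols $\{T\geq t\}$ and $\{T\leq t\}$ denote spectral projectors. Identity tensor factors are omitted. The definitions and both theorems of this section are due to \cite{sap}.

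\subsection{Quantum Source with Quantum Side Information}

\begin{definition}[QC-QSI Setup]
A setup consists of a state $\rho^{AB}$, a reconstruction alphabet $\sfX$, and a posterior channel $x\mapsto\calW_x$, where each $\calW_x$ is a density operator on $RB$. Here $R$ is the reference system of a fixed purification $\phi=\proj{\phi}^{RAB}$ of $\rho^{AB}$, such as the canonical one. For $\bx=(x_1,\dots,x_n)\in\sfX^n$, put $\calW_{\bx}:=\bigotimes_{i}\calW_{x_i}$.
\end{definition}

\begin{definition}[QC-QSI Protocol]
An $(n,\Theta)$ protocol consists of $(i)$ a POVM $\{\Omega_m\}_{m\in[\Theta]}$ on $A^n$, $(ii)$ a POVM $\{\Lambda_{m,k}\}_{k\in[\bTheta]}$ on $B^n$ for every message $m$, and $(iii)$ a map $f:[\Theta]\times[\bTheta]\to\sfX^n$. The probability of the outcome $(m,k)$ and the unnormalized state that it leaves on $R^nB^n$ are
\begin{equation}\label{eq:tau}
Q_{m,k}:=\Tr\{(\Omega_m\otimes\Lambda_{m,k})(\rho^{AB})^{\otimes n}\},\qquad
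\tau_{m,k}:=\sqrt{\Lambda_{m,k}}\,\Tr_{A^n}\{\Omega_m\phi^{\otimes n}\}\sqrt{\Lambda_{m,k}}.
\end{equation}
\end{definition}

\begin{definition}[Achievability]
A rate $r\geq0$ is achievable if, for every $\epsilon>0$ and every large enough $n$, some $(n,\Theta)$ protocol has $\frac1n\log\Theta\leq r+\epsilon$ and
\[
\Xi:=\Big\|\sum_{m,k}\proj{f(m,k)}\otimes\big(\tau_{m,k}-Q_{m,k}\calW_{f(m,k)}\big)\Big\|_1\leq\epsilon .
\]
\end{definition}

The error analysis in \cite{sap} uses $\sqrt{\Lambda_{m,k}}$ as in \eqref{eq:tau}, whereas \cite[Definition 4]{sap} is printed without the square roots. Our proof covers both versions (Remark \ref{rem:root}).

\begin{theorem}[QC-QSI Inner Bound]\label{thm:qc}
Let $P_X$ be a distribution on $\sfX$ with $\sum_xP_X(x)\calW_x=\Tr_A\{\phi\}$, and let $\sigma^{XRB}:=\sum_xP_X(x)\proj{x}\otimes\calW_x$. Then every rate
\[
r\geq I(X;RB)_\sigma-I(X;B)_\sigma=I(X;R|B)_\sigma
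\]
is achievable.
\end{theorem}
\begin{pf}
See Section \ref{sec:qc}.
\end{pf}

\subsection{Classical Source with Classical Side Information}

\begin{definition}[C-CSI Setup, Protocol, and Achievability]
A setup consists of a distribution $P_{XZ}$ on $\sfX\times\sfZ$, a reconstruction alphabet $\sfY$, and a posterior channel $W_{X|YZ}$. An $(n,\Theta)$ protocol is a pair of randomized maps $\sfX^n\to[\Theta]$ and $[\Theta]\times\sfZ^n\to\sfY^n$. When run on $(X^n,Z^n)\sim P^n_{XZ}$, it induces a distribution $P_{X^nY^nZ^n}$. A rate $r\geq0$ is achievable if, for every $\epsilon>0$ and every large enough $n$, some protocol has $\frac1n\log\Theta\leq r+\epsilon$ and
\[
\tfrac12\big\|P_{X^nY^nZ^n}-P_{Y^nZ^n}W^n_{X|YZ}\big\|_1\leq\epsilon .
\]
\end{definition}

\begin{theorem}[C-CSI Inner Bound]\label{thm:cc}
Let $P_{UXYZ}$ have marginal $P_{XZ}$ and satisfy $P_{XYZ}=P_{YZ}W_{X|YZ}$. Suppose that it obeys the Markov chains $U-X-Z$, $X-(U,Z)-Y$, and $X-(Y,Z)-U$. Then every rate $r\geq I(U;X)-I(U;Z)$ is achievable.
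\end{theorem}
\begin{pf}
See Section \ref{sec:cc}.
\end{pf}

\section{Proof of Theorem \ref{thm:qc}}
\label{sec:qc}

Both measurements come from the next lemma. In it, $G_x$ stands for accepting the codeword $x$, and $K_j$ for accepting the $j$th codeword after rejecting all earlier ones.

\begin{lemma}[Sequential Measurement]\label{lem:scan}
Let $X_1,\dots,X_N$ be independent copies of a random variable $X$ with finitely many values. Let $G_x$ be matrices of a common size, not necessarily square, such that
\[
G_xG_x^\dagger\leq aI\ \text{ for all }x,\qquad \EE[G_XG_X^\dagger]\leq pI,
\]
where $a\leq1$. Then there are a constant $\gamma\in[0,1]$ with $\gamma^2\geq1-(1+a)p$ and matrices $K_j$, depending only on $X_1,\dots,X_j$, such that
\[
\sum_{j=1}^NK_jK_j^\dagger\leq I\ \text{ for every realization},\qquad
\EE[K_j\,|\,X_j]=\gamma^{j-1}G_{X_j}.
\]
\end{lemma}
\begin{pf}
Let $J_x:=(I-G_xG_x^\dagger)^{1/2}$, and let $\gamma$ be the least eigenvalue of $\bar J:=\EE[J_X]$. Since $\sqrt{1-t}\geq1-\frac12(1+t)t$ on $[0,1]$, we have $J_x\geq I-\frac12(1+a)G_xG_x^\dagger$. Averaging gives $\gamma^2\geq2\gamma-1\geq1-(1+a)p$.

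Put $C_x:=\gamma J_x\bar J^{-1}$, or $C_x:=0$ if $\gamma=0$. Then
\[
\EE[C_X]=\gamma I,\qquad C_xC_x^\dagger\leq J_x^2=I-G_xG_x^\dagger .
\]
Define $D_0:=I$, $D_j:=C_{X_1}\cdots C_{X_j}$, and $K_j:=D_{j-1}G_{X_j}$. The formula for $\EE[K_j\,|\,X_j]$ follows from independence. The bound on the sum follows by telescoping $K_jK_j^\dagger\leq D_{j-1}D_{j-1}^\dagger-D_jD_j^\dagger$.
\end{pf}

\noindent\textbf{Codebook Design}:
All entropies refer to $\sigma$. Given $\epsilon>0$, put $\delta:=\epsilon/8$ and
\[
\Theta:=\lceil2^{n(r+7\delta)}\rceil,\qquad
\bTheta:=\lceil2^{n(I(X;B)-3\delta)}\rceil,\qquad N:=\Theta\bTheta,
\]
\[
a:=2^{-n\delta},\qquad p:=2^{-n(I(X;RB)+3\delta)},\qquad q:=2^{-n(I(X;B)-2\delta)}.
\]
Then $\frac1n\log\Theta\leq r+\epsilon$ for large $n$, and
\begin{equation}\label{eq:sizes}
Np\geq1/a,\qquad(\bTheta-1)q\leq a .
\end{equation}
Let $\bX_1,\dots,\bX_N$ be independent copies of $\bX\sim P_X^n$. We identify the pair $(m,k)$ with the index $j=(m-1)\bTheta+k$ and set $f(j):=\bX_j$. The indices with a given $m$ form the $m$th bin.

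\medskip
\noindent\textbf{Typical Projectors}:
By hypothesis, $\omega:=\EE[\calW_{\bX}]=\Tr_{A^n}\{\phi^{\otimes n}\}$. Let $\omega^B$ and $\calW^B_{\bx}$ denote the marginals on $B^n$, and define
\begin{align*}
\Pi&:=\{\omega\geq2^{-n(S(RB)+\delta)}\},&
\Pi_{\bx}&:=\{\calW_{\bx}\leq2^{-n(S(RB|X)-\delta)}\},\\
\Pi^B&:=\{\omega^B\leq2^{-n(S(B)-\delta)}\},&
\Pi^B_{\bx}&:=\{\calW^B_{\bx}\geq2^{-n(S(B|X)+\delta)}\}.
\end{align*}
For an operator $T$ on $R^nB^n$ that may depend on $\bX$, write $\avg{T}:=\EE\Tr\{\calW_{\bX}T\}$. As $n\to\infty$,
\begin{equation}\label{eq:lln}
\avg{\Pi},\ \avg{\Pi_{\bX}},\ \avg{\Pi^B},\ \avg{\Pi^B_{\bX}}\ \longrightarrow\ 1 .
\end{equation}
To see this, draw $\bX$ and then draw an eigenvector of $\calW_{\bX}$ from its product eigenbasis, with probability equal to its eigenvalue $\lambda$. Then $-\log\lambda$ is a sum of $n$ i.i.d.\ terms of mean $S(RB|X)$, so the weak law of large numbers gives $\avg{\Pi_{\bX}}\to1$. The other three limits follow in the same way from the product states $\omega$, $\omega^B$, and $\calW^B_{\bX}$.

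\medskip
\noindent\textbf{Construction of Encoding POVM}:
Let $\Phi$ be the coefficient matrix of $\ket{\phi}^{\otimes n}$, with rows indexed by an orthonormal basis of $R^nB^n$ and columns by one of $A^n$. Thus $\Tr_{A^n}\{\Omega\,\phi^{\otimes n}\}=\Phi\,\Omega^\top\Phi^\dagger$ for every $\Omega$ on $A^n$, and $\Phi\Phi^\dagger=\omega$. With the inverse taken on the support, define
\[
\Psi:=\Phi^\dagger\omega^{-1}\Pi,\qquad G_{\bx}:=\sqrt p\;\Psi\,\Pi_{\bx}\sqrt{\calW_{\bx}} .
\]
Since $\Phi\Psi=\Pi$, we have
\begin{equation}\label{eq:steer}
\Phi G_{\bx}=\sqrt p\;\Pi\,\Pi_{\bx}\sqrt{\calW_{\bx}} .
\end{equation}
Since $\Psi^\dagger\Psi=\omega^{-1}\Pi$, we have $\|\Psi\|^2\leq2^{n(S(RB)+\delta)}$ and $\|\Psi\sqrt\omega\|\leq1$. Hence
\[
\|G_{\bx}\|^2\leq p\,2^{n(S(RB)+\delta)}\,2^{-n(S(RB|X)-\delta)}=a,\qquad
\EE[G_{\bX}G_{\bX}^\dagger]\leq p\,\Psi\omega\Psi^\dagger\leq pI .
\]
Apply Lemma \ref{lem:scan} to $\bX_1,\dots,\bX_N$ to obtain $\gamma$ and $K_1,\dots,K_N$. Let $\Omega_m^\top$ be the sum of $K_jK_j^\dagger$ over the $m$th bin, and complete the POVM by adding the remainder to $\Omega_1$. In particular, $\Omega_m^\top\geq K_jK_j^\dagger$ for every $j$ in the $m$th bin.

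\medskip
\noindent\textbf{Construction of Decoding POVM}:
Put $F_{\bx}:=\Pi^B\Pi^B_{\bx}$. Then $F_{\bx}F_{\bx}^\dagger=\Pi^B\Pi^B_{\bx}\Pi^B\leq I$ and
\[
\EE[F_{\bX}F_{\bX}^\dagger]\leq2^{n(S(B|X)+\delta)}\,\Pi^B\omega^B\Pi^B\leq qI .
\]
Apply Lemma \ref{lem:scan}, with $(F,1,q)$ in place of $(G,a,p)$, to the codewords of each bin \emph{in decreasing order}. For $j=(m,k)$ this gives a matrix $L_j$ with $\EE[L_j\,|\,\bX_j]=\beta^{\bTheta-k}F_{\bX_j}$, where $\beta\in[0,1]$ and $1-\beta^2\leq2q$. By Bernoulli's inequality and \eqref{eq:sizes}, $\beta^{2(\bTheta-k)}\geq1-2a$.

Let $\Lambda_j:=L_jL_j^\dagger$, and complete the POVM of each bin by adding the remainder to its element with $k=1$, which is tested last. Then $\Lambda_j$ depends only on $\bX_j,\dots,\bX_N$. Its conditional mean root $M_{j,\bx}:=\EE[\sqrt{\Lambda_j}\,|\,\bX_j=\bx]$ satisfies
\begin{equation}\label{eq:M}
I\ \geq\ M_{j,\bx}\ \geq\ \EE[L_jL_j^\dagger\,|\,\bX_j=\bx]\ \geq\ (1-2a)\,\Pi^B\Pi^B_{\bx}\Pi^B .
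\end{equation}
Here we used $\Lambda_j\leq\sqrt{\Lambda_j}\leq I$, and the inequality $\EE[LL^\dagger]\geq\EE[L]\,\EE[L]^\dagger$, which says that a covariance is positive.

\medskip
\noindent\textbf{Error Analysis}:
Define the amplitude for both parties to stop at $j$ and leave the desired state:
\[
\alpha_j:=\re\Tr\big\{\sqrt{\calW_{\bX_j}}\,V_j\big\},\qquad V_j:=\sqrt{\Lambda_j}\,\Phi K_j .
\]

\noindent\textbf{Step 1. Bounding the error by the amplitudes.}

\noindent We have $\tau_j=\sqrt{\Lambda_j}\,\Phi\,\Omega_m^\top\Phi^\dagger\sqrt{\Lambda_j}\geq V_jV_j^\dagger$ and $\Tr\{\tau_j\}\leq Q_j$. For every codebook, therefore,
\begin{equation}\label{eq:error}
\Xi\leq\sum_j\|\tau_j-Q_j\calW_{\bX_j}\|_1
\leq2\sum_j\sqrt{Q_j(Q_j-\alpha_j^2)}
\leq2\Big(1-\sum_j\alpha_j^2\Big)^{1/2}.
\end{equation}
The second inequality is the usual bound on trace distance by an overlap (Lemma \ref{lem:overlap} in the Appendix). The third is Cauchy--Schwarz with $\sum_jQ_j=1$.

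\medskip
\noindent\textbf{Step 2. Computing the expected amplitude.}

\noindent The matrix $K_j$ depends only on $\bX_1,\dots,\bX_j$, and $\Lambda_j$ only on $\bX_j,\dots,\bX_N$. They are thus independent given $\bX_j$, and \eqref{eq:steer} yields
\[
\EE[\alpha_j]=\gamma^{j-1}\re\,\EE\Tr\big\{\sqrt{\calW_{\bX}}\,M_{j,\bX}\,\Phi G_{\bX}\big\}
=\sqrt p\,\gamma^{j-1}\re\avg{M_{j,\bX}\,\Pi\,\Pi_{\bX}} .
\]
If three operators between $0$ and $I$ have averages $\avg{\cdot}$ close to one, then so does their product (Lemma \ref{lem:product} in the Appendix). By \eqref{eq:lln}, this gives $\avg{\Pi^B\Pi^B_{\bX}\Pi^B}\to1$, and so $\min_j\avg{M_{j,\bX}}\to1$ by \eqref{eq:M}. A second application gives
\[
\kappa_n:=\min_j\,\re\avg{M_{j,\bX}\,\Pi\,\Pi_{\bX}}\longrightarrow1 .
\]

\noindent\textbf{Step 3. Summing the geometric series.}

\noindent For large $n$ we have $\kappa_n\geq0$ and $(1+a)p\leq1$. Using $\gamma^2\geq1-(1+a)p$ and then \eqref{eq:sizes},
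\[
\EE\Big[\sum_j\alpha_j^2\Big]\geq\sum_j\big(\EE[\alpha_j]\big)^2
\geq\kappa_n^2\sum_{j=1}^Np\,\big(1-(1+a)p\big)^{j-1}
\geq\kappa_n^2\,\frac{1-e^{-1/a}}{1+a}\longrightarrow1 .
\]
By \eqref{eq:error}, $\EE[\Xi^2]\to0$. For every large $n$, some codebook therefore has $\Xi\leq\epsilon$, which proves Theorem \ref{thm:qc}.\hfill$\Box$

\begin{remark}\label{rem:root}
The square root in $\sqrt{\Lambda_j}$ entered only through $\Lambda_j\leq\sqrt{\Lambda_j}\leq I$ and $\Tr\{\tau_j\}\leq Q_j$. Both facts survive if $\sqrt{\Lambda_j}$ is replaced by $\Lambda_j$ in $\tau_j$, $V_j$, and $M_{j,\bx}$, the second because $\Lambda_j^2\leq\Lambda_j$. So the theorem also holds for the error criterion as printed in \cite[Definition 4]{sap}.
\end{remark}

\section{Proof of Theorem \ref{thm:cc}}
\label{sec:cc}

\noindent\textbf{Reduction to a QC-QSI Setup}:
Discard letters of probability zero, and let $\rho^{AB}:=\sum_{x,z}P_{XZ}(x,z)\proj{x}\otimes\proj{z}$. Its canonical purification is
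\[
\ket{\phi}=\sum_x\sqrt{P_X(x)}\,\ket{x}^A\ket{\chi_x}^{RB},\qquad
\ket{\chi_x}:=\sum_z\sqrt{P_{Z|X}(z|x)}\,\ket{x,z}^R\ket{z}^B .
\]
Take the alphabet of $U$ as the reconstruction alphabet, and put $\calW_u:=\sum_xP_{X|U}(x|u)\proj{\chi_x}$. Then $\sum_uP_U(u)\calW_u=\Tr_A\{\phi\}$. The vectors $\ket{\chi_x}$ are orthonormal, so $I(U;RB)_\sigma=I(U;X)$. The chain $U-X-Z$ gives $\calW_u^B=\sum_zP_{Z|U}(z|u)\proj{z}$, so $I(U;B)_\sigma=I(U;Z)$. For large $n$, Theorem \ref{thm:qc} now supplies a protocol with $\frac1n\log\Theta\leq r+\epsilon$ and $\Xi\leq\epsilon$.

\medskip
\noindent\textbf{Encoder and Decoder Description}:
The encoder sends $m$ with probability $\bra{x^n}\Omega_m\ket{x^n}$. The decoder picks $k$ with probability $\bra{z^n}\Lambda_{m,k}\ket{z^n}$, sets $u^n:=f(m,k)$, and draws $y^n$ from $P^n_{Y|UZ}(\cdot\,|u^n,z^n)$.

\medskip
\noindent\textbf{Error Analysis}:
Discard $B^n$ and measure $R^n$ in the basis $\ket{x^n,z^n}$. This sends $\calW_{u^n}$ to $P^n_{XZ|U}(\cdot\,|u^n)$, and it sends $\tau_{m,k}$ to the weights $P^n_{XZ}(x^n,z^n)\bra{x^n}\Omega_m\ket{x^n}\bra{z^n}\Lambda_{m,k}\ket{z^n}$. A measurement does not increase trace distance, so the induced distribution satisfies
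\[
\big\|P_{U^nX^nZ^n}-P_{U^n}P^n_{XZ|U}\big\|_1\leq\epsilon .
\]
Multiply both terms by $P^n_{Y|UZ}$ and sum over $u^n$. The remaining two Markov chains give $P_{XZ|U}P_{Y|UZ}=P_{XYZ|U}=P_{YZ|U}W_{X|YZ}$. Hence
\[
\big\|P_{X^nY^nZ^n}-\tilde P_{Y^nZ^n}W^n_{X|YZ}\big\|_1\leq\epsilon,\qquad
\tilde P_{Y^nZ^n}:=\sum_{u^n}P_{U^n}(u^n)P^n_{YZ|U}(\cdot\,|u^n).
\]
Summing over $x^n$ shows that $\|P_{Y^nZ^n}-\tilde P_{Y^nZ^n}\|_1\leq\epsilon$. The triangle inequality then gives $\|P_{X^nY^nZ^n}-P_{Y^nZ^n}W^n_{X|YZ}\|_1\leq2\epsilon$, which proves Theorem \ref{thm:cc}.\hfill$\Box$

\appendix[Useful Lemmas]

Both lemmas are standard consequences of the Cauchy--Schwarz inequality, and we prove them for completeness. The first is a form of the upper bound of Fuchs and van de Graaf \cite{fvdg}.

\begin{lemma}\label{lem:overlap}
Let $\calW$ be a density operator, and let $V$ and $\tau$ be operators on the same space with $\tau\geq VV^\dagger$ and $\Tr\{\tau\}\leq Q$. Then $\alpha:=\re\Tr\{\sqrt{\calW}\,V\}$ satisfies $\alpha^2\leq Q$ and
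\[
\|\tau-Q\calW\|_1\leq2\sqrt{Q(Q-\alpha^2)} .
\]
\end{lemma}
\begin{pf}
First, $\alpha^2\leq\|V\|_2^2\leq Q$. Form the block rows $D:=\big[\,V\ \ \sqrt{\tau-VV^\dagger}\,\big]$ and $E:=\big[\,\sqrt{Q\calW}\ \ 0\,\big]$. Then $\|D\pm E\|_2^2\leq2Q\pm2\sqrt Q\,\alpha$. The operator $\tau-Q\calW=DD^\dagger-EE^\dagger$ is the Hermitian part of $(D-E)(D+E)^\dagger$, so its trace norm is at most $\|D-E\|_2\|D+E\|_2$.
\end{pf}

\begin{lemma}\label{lem:product}
Let $\avg{T}=\EE\Tr\{\calW_{\bX}T\}$. If $0\leq T_1,T_2,T_3\leq I$ are operators that may depend on $\bX$, then
\[
|1-\avg{T_1T_2T_3}|\leq\sum_{i=1}^3\sqrt{1-\avg{T_i}} .
\]
\end{lemma}
\begin{pf}
Write $I-T_1T_2T_3=(I-T_1)+T_1(I-T_2)+T_1T_2(I-T_3)$. Each term has the form $C(I-T_i)$ with $\|C\|\leq1$. By Cauchy--Schwarz, $|\avg{C(I-T_i)}|^2\leq\avg{CC^\dagger}\avg{(I-T_i)^2}\leq1-\avg{T_i}$.
\end{pf}

\end{document}
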